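# Reachability and shortest walk problems in capacitated flow networks with additive gains and proportional losses

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge of an affine flow network turns an entering amount $x$ into $\gamma x+g$, where $\gamma>0$. Additive flow networks are the case $\gamma=1$. We study a flow that follows a walk, possibly repeating edges, and that must stay positive and within a finite capacity at every traversal. Such a flow can take infinitely many values, even with rational data.

We prove that if no cycle has a product of multipliers above $1$, then the seed flows that can reach a target interval $(a,b]$ form a finite union of intervals, and walks of bounded length serve all of them. For real algebraic data this makes reachability decidable, and the problem is in EXPSPACE when all multipliers are at most $1$. With algebraic data and nonnegative costs, we also compute a walk within any additive error of the optimal cost.

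As a consequence, reaching an open interval is decidable for one-dimensional piecewise affine maps with algebraic data, slopes in $(0,1]$ and any number of pieces $[a,b)$. Single-point targets are not covered.

## 1. Introduction

In a classical flow network, an edge delivers what it receives. Two extensions drop this assumption. In *generalized* networks the amount is multiplied by a constant, which models leakage or a proportional fee [3]. In the *additive* networks of Brandenburg and Cai [2] a constant is added or subtracted, which models a header, a toll or a flat fee. Many processes have both effects, such as a payment with a base fee and a percentage fee, or a battery that is recharged and also discharges itself.

Mirzaei and Kfoury [1] proved that the maximum flow and simple shortest path problems are strongly NP-hard in planar additive networks. They also considered a more basic question: which seed flows can reach the sink? If capacities are disregarded, these seeds form a half-line. They compute its endpoint by a variant of the Bellman–Ford algorithm, assuming that no cycle has positive gain.

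The question changes in nature once capacities are enforced and the flow may go around a cycle to collect its gain. A larger seed may now fail where a smaller one succeeds. With integer additive gains there are finitely many possible amounts, and reachability is PSPACE-complete by a theorem of Fearnley and Jurdziński [4]. But the model of [1] allows real gains, and one irrational gain can make the set of reachable amounts infinite. So can one proportional loss, even with rational data. It is then not clear that any algorithm exists.

This difficulty is familiar from one-dimensional piecewise affine maps, which correspond to deterministic networks with one vertex. Their reachability problem was raised by Koiran, Cosnard and Garzon [5], and is described as open in [7, 8], even for two pieces. Bournez, Kurganskyy and Potapov [6] decide it for two pieces that are both onto. The closest earlier result is that of Ghahremani, Kelmendi and Ouaknine [7], who decide point and interval reachability for injective maps with two pieces. Excluding expansion does not make the dynamics simple: three pieces of slope $1$ can already have a Cantor attractor [9].

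We solve the interval problem for all networks in which feasible walks have bounded amplification. This class contains all additive networks, all lossy networks, and all networks without flow-generating cycles. Capacities are finite throughout, and the target is an interval $(a,b]$.

- For arbitrary real data, the successful seeds form a finite union of intervals, and a Bellman–Ford iteration on intervals finds them in finitely many rounds. Reachability is therefore decidable for algebraic data (Theorem 13).
- For lossy networks with algebraic data, reachability is in EXPSPACE (Theorem 17).
- For algebraic data and nonnegative costs, a walk within any additive $\varepsilon$ of the optimum is computable. In additive networks with positive costs, a shortest walk is computable exactly (Theorem 22).

For piecewise affine maps we need neither injectivity nor a bound on the number of pieces (Corollary 14). The result does not contain that of [7], which allows point targets and negative slopes.

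Three ingredients have earlier sources. Backward iteration is standard in verification, so our contribution is its termination. Lemma 5 is the adapted-metric device from dynamics, and extends the relabeling of generalized networks [3]. Lemma 10 is a nondeterministic, time-reversed relative of the classical argument that invariant densities of piecewise expanding maps are supported on finitely many intervals (see [10]).

**Organization of the paper.** Section 2 defines the model. Section 3 proves termination, and Section 4 bounds the complexity. Section 5 treats costs, and Section 6 lists the questions that remain.

## 2. Definitions and preliminaries

**Definition 1 (Affine flow network).** An *affine flow network* is a directed multigraph $(V,E)$ with $n$ vertices, $m$ edges, a source $s$ and a destination $t$. Loops are allowed. Each edge $e$ has a multiplier $\gamma(e)>0$, a real gain $g(e)$, a cost $c(e)$, and a *window*
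$$D_e=(l(e),u(e)],\qquad \max\{0,-g(e)/\gamma(e)\}\le l(e)<u(e)<\infty .$$
The edge accepts an amount $x\in D_e$ and delivers $f_e(x)=\gamma(e)x+g(e)>0$.

The feasibility rule of [1] is the case where $\gamma\equiv1$ and each $l(e)$ is as small as allowed.

**Definition 2 (Feasible walks and their cost).** A *configuration* is a pair $(v,x)$ with $v\in V$ and $x>0$. A *feasible walk* is a sequence of configurations $(v_0,x_0),\dots,(v_k,x_k)$ and edges $e_i$ from $v_i$ to $v_{i+1}$ with
$$x_i\in D_{e_i},\qquad x_{i+1}=f_{e_i}(x_i).$$
Its *seed* is $x_0$, its *cost* is $\sum_i c(e_i)x_i$, and its *amplification* is $\prod_i\gamma(e_i)$. Capacities apply to each traversal separately.

The *target* is an interval $T=(a,b]$ with $0\le a<b<\infty$. In Section 3 we also allow $T=(a,b)$. A feasible walk is *successful* if $v_k=t$ and $x_k\in T$. We write $R$ for the set of configurations at which a successful walk starts.

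Taking $T=(0,b]$ with $b$ large asks whether any flow reaches $t$. Let $U$ be the largest of the capacities and $\sup T$. All amounts on a successful walk lie in $(0,U]$.

**Definition 3 (Bounded amplification).** A network has *bounded amplification* if, for some $M$, every feasible walk has amplification at most $M$. It is *lossy* if $\gamma(e)\le1$ for all $e$. A cycle is *flow-generating* if the product of its multipliers exceeds $1$.

A network without flow-generating cycles has bounded amplification, since deleting cycles from a walk cannot decrease its product of multipliers. None of these conditions restricts the additive gains. Our algorithms do not need to know $M$.

**Example 4.** In both networks below, $s=t$ is the only vertex.

1. Let $\alpha=\sqrt2-1$. Take the loop $x\mapsto x+\alpha$ on $(0,1-\alpha]$ and the loop $x\mapsto x+\alpha-1$ on $(1-\alpha,1]$. Every seed in $(0,1]$ reaches a dense set of amounts. If the target were one point of $(0,1]$, then $R$ would be countable and dense.
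2. Take the loop $x\mapsto2x$ on $(0,1]$ and $T=(1,\frac32]$. Then $R=\bigcup_{k\ge0}(2^{-k},\frac32 2^{-k}]$.

Thus $R$ need not be a finite union of intervals if the target is a point or the amplification is unbounded.

In the proofs we allow edge maps that are not affine. A *non-expanding system* has a graph, windows and a target as above, and each $f_e$ is an increasing bijection of $\mathbb R$ with $|f_e(x)-f_e(y)|\le|x-y|$. Every lossy network is such a system.

**Lemma 5.** *A network with amplification at most $M$ becomes a non-expanding system after an increasing continuous change of coordinate at each vertex. In the new coordinates, the cost $\kappa_e(x)$ of traversing an edge with $c(e)\ge0$ satisfies*
$$\kappa_e(y)\le\kappa_e(x)+c(e)(y-x)^+,\qquad c(e)\,x\le M\kappa_e(x),\tag{1}$$
*where $z^+=\max\{z,0\}$.*

*Proof.* Let $A(v,x)\in[1,M]$ be the supremum of the amplifications of the feasible walks from $(v,x)$, including the empty walk. The seeds for which a fixed edge sequence is feasible form an interval. So $A(v,\cdot)$ is a supremum of countably many step functions, and is measurable. Put
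$$\varphi_v(x)=\int_0^xA(v,y)\,dy .$$
All difference quotients of $\varphi_v$ lie in $[1,M]$.

Let $e$ go from $v$ to $w$. For $y\in D_e$ we have $A(v,y)\ge\gamma(e)A(w,f_e(y))$. Hence, for $x<x'$ in $D_e$,
$$\varphi_w(f_e(x'))-\varphi_w(f_e(x))=\int_x^{x'}\gamma(e)A(w,f_e(y))\,dy\le\varphi_v(x')-\varphi_v(x).$$
So $\varphi_w\circ f_e\circ\varphi_v^{-1}$ is increasing and non-expanding on $\varphi_v(D_e)$. Extend it with slope $1$ outside this window. Finally, $\kappa_e=c(e)\varphi_v^{-1}$ satisfies (1). ∎

This change of coordinates is used only in the analysis.

## 3. Reachability problem in affine flow networks

In Definitions 6–11 and Lemmas 8–12 we fix a non-expanding system. We write $|J|$ for the length of an interval $J$.

**Definition 6 (Regions and pieces).** An interval is *left-open* if it has the form $(a,b]$ or $(a,b)$ with $a<b$. A *region* assigns a finite union of left-open intervals to each vertex. Its *components* are its maximal intervals, which are again left-open.

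For an edge $e$ and a left-open interval $J$ at its head, the *piece*
$$P(e,J)=D_e\cap f_e^{-1}(J)$$
is a set of amounts at the tail of $e$. For a region $S$, let $\mathrm{Pre}(S)$ be the union of the pieces $P(e,J)$ over all edges $e$ and all components $J$ of $S$ at the head of $e$.

A nonempty piece is a left-open interval, and
$$\inf P(e,J)=\max\{l(e),f_e^{-1}(\inf J)\},\qquad \sup P(e,J)=\min\{u(e),f_e^{-1}(\sup J)\}.\tag{2}$$

**Definition 7 (Ports and collars).** Each edge $e$ has a *lower port* and an *upper port*, both at its tail. Their *$\delta$-collars* are $(l(e),l(e)+\delta]$ and $(u(e)-\delta,u(e)]$, respectively. A set *covers* a port if it contains its $\delta$-collar for some $\delta>0$.

There are $2m$ ports. The collars of one port are nested, so disjoint sets cannot cover the same port.

**Lemma 8.** *A nonempty piece $P=P(e,J)$ with $|P|<|J|$ covers a port of $e$. If $J$ has the form $(a,b]$, then $P$ is itself a collar.*

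*Proof.* We have $|f_e^{-1}(J)|\ge|J|$. So (2) gives $f_e^{-1}(\inf J)<l(e)$ or $f_e^{-1}(\sup J)>u(e)$. In the first case $\inf P=l(e)$, and in the second $\max P=u(e)$. If $J$ contains its right endpoint, so does $P$. ∎

**Procedure 9 (Backward iteration).** Let $R_0$ be the interval $T$ at $t$. Compute
$$R_{k+1}=R_k\cup\mathrm{Pre}(R_k)$$
for $k=0,1,\dots$, and stop when $R_{k+1}=R_k$.

The region $R_k$ consists of the configurations with a successful walk of at most $k$ edges. If the procedure stops, it has therefore found $R$. It could run forever by creating ever shorter components, or by moving endpoints in ever smaller steps. We exclude these in turn.

**Lemma 10.** *There is $\delta>0$ such that every component of every $R_k$ has length at least $\delta$.*

*Proof.* For each port covered by some $R_k$, take the first such $k$ and fix a collar of that port contained in $R_k$. Let $\delta$ be the minimum of $|T|$ and the lengths of these finitely many collars. Then every $R_k$ that covers a port contains its $\delta$-collar.

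We use induction on $k$, the case $k=0$ being clear. A component $I$ of $R_{k+1}$ contains a component of $R_k$, in which case we are done, or a nonempty piece $P(e,J)$ with $|J|\ge\delta$. If this piece is shorter than $\delta$, it covers a port by Lemma 8. Then $R_{k+1}$ contains the $\delta$-collar of that port. The collar meets the piece, so it lies in $I$. ∎

We prove the second step for a variant of the iteration, which is needed again in Section 4.

**Definition 11 (Pruned iteration).** For $0<\delta\le|T|$, let $S_0=R_0$, and let $S_{k+1}$ be the union of those components of $S_k\cup\mathrm{Pre}(S_k)$ that have length at least $\delta$.

By induction, $S_k\subseteq S_{k+1}$ and $S_k\subseteq R_k$. Decreasing $\delta$ can only enlarge each $S_k$.

**Lemma 12.** *For every $0<\delta\le|T|$, the sequence $S_k$ is eventually constant.*

*Proof.* A component of $S_{k+1}$ that contains no component of $S_k$ adds at least $\delta$ to the total length. The total length is bounded, so this happens finitely often. Afterwards the number of components cannot increase, and so it becomes constant. From then on we can name the components $J_1^k,\dots,J_q^k$ so that $J_i^k\subseteq J_i^{k+1}$.

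Let $b_i^k=\sup J_i^k$ and $b_i=\lim_k b_i^k$. Let $X$ be the set of indices $i$ with $b_i^k<b_i$ for all $k$, and suppose that $X\neq\emptyset$. For all large $k$ the following hold:

- $b_j^k=b_j$ for every $j\notin X$;
- for $i\in X$, the interval $[b_i^k,b_i)$ contains none of the finitely many numbers $u(e)$ and $f_e^{-1}(b_j)$.

Take such a $k$, and an $i\in X$ with $b_i^{k+1}>b_i^k$. The new endpoint belongs to a nonempty piece $P(e,J_j^k)\subseteq J_i^{k+1}$, so
$$b_i^{k+1}=\min\{u(e),f_e^{-1}(b_j^k)\}.$$
By the two conditions, $u(e)\ge b_i$, $\;b_i^{k+1}=f_e^{-1}(b_j^k)$, and $j\in X$.

For $k'\ge k$, the interval $P(e,J_j^{k'})$ contains $P(e,J_j^k)$, so it lies in the component $J_i^{k'+1}$. Its right endpoint is thus below $b_i$. Since $u(e)\ge b_i$, this means $f_e^{-1}(b_j^{k'})<b_i$. In the limit, $f_e^{-1}(b_j)\le b_i$. Therefore
$$b_i-b_i^{k+1}\ \ge\ f_e^{-1}(b_j)-f_e^{-1}(b_j^k)\ \ge\ b_j-b_j^k .$$
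It follows that the positive quantity $\min_{i\in X}(b_i-b_i^k)$ never decreases once $k$ is large. But it tends to $0$, a contradiction.

So the right endpoints are eventually constant. The same argument with $l(e)$ and the other half of (2) applies to the left endpoints. Once its endpoints are fixed, a component can change at most once, by acquiring its right endpoint. ∎

We write $S(\delta)$ for the final region of the pruned iteration.

**Theorem 13.** *Consider an affine flow network with real data and bounded amplification, and a target $(a,b]$ or $(a,b)$. Then Procedure 9 stops. Consequently:*

1. *At every vertex, $R$ is a finite union of intervals.*
2. *There is $K$, depending only on the network and the target, such that every configuration in $R$ has a successful walk of at most $K$ edges.*
3. *For real algebraic data, $R$ and such a $K$ are computable, and it is decidable whether a given algebraic seed has a successful walk.*

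*Proof.* A change of coordinates does not affect whether $R_{k+1}=R_k$. So by Lemma 5 we may assume that the system is non-expanding. For the $\delta$ of Lemma 10 nothing is ever pruned, and $S_k=R_k$ for all $k$. Lemma 12 gives $R=R_K$ for some $K$.

In the original coordinates, each round uses finitely many arithmetic operations and comparisons, by (2). These are effective on real algebraic numbers. ∎

**Corollary 14.** *Let $f:[0,1)\to[0,1)$ be affine on each of finitely many intervals $[a_i,a_{i+1})$ partitioning $[0,1)$, with slopes in $(0,1]$. Let $x\in[0,1)$, and let $I\subseteq[0,1)$ have the form $[a,b)$ or $(a,b)$. If all data are real algebraic, it is decidable whether $f^k(x)\in I$ for some $k\ge0$.*

*Proof.* Conjugate by $x\mapsto1-x$. The pieces become the loops of a lossy network with one vertex, and $I$ becomes left-open. Apply Theorem 13. ∎

This covers all interval translation maps and all piecewise increasing affine contractions with algebraic data and this endpoint convention.

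## 4. Complexity of reachability in lossy networks

Lemma 10 gives no value for $\delta$. We obtain one by lowering the pruning threshold in at most $2m$ stages, each of which covers a new port.

In this section the network is lossy and $T=(a,b]$, so all components contain their right endpoints. Each input number is given by the coefficient list of its minimal polynomial and an isolating interval. Let $L$ be the total input length.

We use the following standard properties of the absolute logarithmic height $h$ [12, Chapter 3].

- **(H1)** $h(1/\alpha)=h(\alpha)$ for $\alpha\ne0$. If $F$ is a nonzero integer polynomial of total degree at most $d$, whose coefficients have absolute sum $\Lambda$, then $h(F(\alpha_1,\dots,\alpha_j))\le\log\Lambda+d\sum_i h(\alpha_i)$.
- **(H2)** If $\alpha\ne0$ has degree at most $d$, then $\bigl|\log|\alpha|\bigr|\le d\,h(\alpha)$.
- **(H3)** If the minimal integer polynomial of $\alpha$ has degree $d$ and largest absolute coefficient $H$, then $|\log H-d\,h(\alpha)|\le d$.

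Each input number has degree at most $L$, and their heights sum to $O(L)$. Together they generate a field of degree at most $2^L$. By (H2), $U$ and $1/|T|$ are at most $2^{\mathrm{poly}(L)}$, and every multiplier $\gamma<1$ satisfies
$$\log(1/\gamma)\ge1-\gamma\ge2^{-\mathrm{poly}(L)}.\tag{3}$$

**Lemma 15.** *There is $C=2^{\mathrm{poly}(L)}$ such that the following holds for all $r\ge C$ and $S=S(\exp(-r))$. The endpoints of the components of $S$ have height at most $Cr$. Every nonempty piece of a component of $S$ has length at least $\exp(-Cr)$.*

*Proof.* Put $\delta=\exp(-r)$. For $C$ large enough we have $\delta\le|T|$ and $U\le\exp(r)$. So $S$ has $q\le n\exp(2r)$ components. Each of them is also a component of $S\cup\mathrm{Pre}(S)$. We treat right endpoints; left endpoints are symmetric.

*Tracing an endpoint.* For a component $J$ of $S$, let $\tau(J)$ be the least $k$ such that $S_k$ has a component inside $J$ with right endpoint $\sup J$. If $\tau(J)=0$, then $\sup J=\sup T$.

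Otherwise $\sup J$ is the right endpoint of a piece $P(e,J')\subseteq J$, where $J'$ is a component of $S_{\tau(J)-1}$. Let $J^+$ be the component of $S$ containing $J'$. Then
$$P(e,J')\subseteq P(e,J^+)\subseteq J,$$
so both pieces have right endpoint $\sup J$. By (2), either $\sup J=u(e)$, or
$$f_e(\sup J)=\sup J'=\sup J^+ .$$
In the latter case $\tau(J^+)<\tau(J)$.

Repeating this gives distinct components $J=J_0,J_1,\dots,J_k$ and edges $e_i$ such that $\sup J_k$ is an input number and
$$P(e_i,J_{i+1})\subseteq J_i,\qquad \sup P(e_i,J_{i+1})=\sup J_i=f_{e_i}^{-1}(\sup J_{i+1}).$$

*Counting multipliers below $1$.* Call step $i$ *clipped* if its piece has left endpoint $l(e_i)$. Then $J_i$ covers the lower port of $e_i$. The components are distinct, so at most $m$ steps are clipped.

At every other step, $|J_i|\ge|J_{i+1}|/\gamma(e_i)$. Along a run of consecutive unclipped steps, the product of the numbers $1/\gamma(e_i)$ is therefore at most $U/\delta\le\exp(2r)$. By (3), the number $\nu$ of steps with $\gamma(e_i)<1$ satisfies
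$$\nu\le m+(m+1)\cdot2r\cdot2^{\mathrm{poly}(L)}\le 2^{\mathrm{poly}(L)}r .$$

*Heights.* Since $f_e^{-1}(y)=(y-g(e))/\gamma(e)$, the number $\sup J$ is a signed sum of at most $q+1$ monomials. Each has degree at most $\nu+1$ in the input numbers and the reciprocals of the multipliers. By (H1),
$$h(\sup J)\le\log(q+1)+(\nu+1)\,O(L)\le2^{\mathrm{poly}(L)}r .$$
By (2) and (H1), the length of a nonempty piece also has height at most $2^{\mathrm{poly}(L)}r$. It is nonzero and has degree at most $2^L$, so (H2) gives the lower bound. ∎

**Lemma 16.** *All endpoints of components of $R$ have degree at most $2^L$ and height at most $2^{\mathrm{poly}(L)}$.*

*Proof.* Put $\delta_i=\exp(-C^{i+1})$. The regions $S(\delta_i)$ increase with $i$, contain $R_0$, and are contained in $R$.

Suppose that $S=S(\delta_i)$ differs from $R$. Then $S$ is not closed under $\mathrm{Pre}$, so some nonempty piece $P$ of a component of $S$ lies in a pruned component of $S\cup\mathrm{Pre}(S)$. Hence $P$ is disjoint from $S$ and $|P|<\delta_i$. By Lemma 8, $P$ covers a port, and $S$ does not cover that port. By Lemma 15, $|P|\ge\delta_{i+1}$. As $P\subseteq\mathrm{Pre}(S(\delta_{i+1}))$, it follows that $P\subseteq S(\delta_{i+1})$.

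So each stage that has not reached $R$ is followed by one that covers more ports. Therefore $S(\delta_{2m})=R$, and Lemma 15 bounds the heights by $C^{2m+2}$. All endpoints lie in the field generated by the input. ∎

**Theorem 17.** *Reachability of a target $(a,b]$ is in EXPSPACE for lossy networks with real algebraic data. The same holds for networks with rational data and no flow-generating cycle. Both problems are PSPACE-hard.*

*Proof.* By Lemma 16 and (H3), there is $H=2^{\mathrm{poly}(L)}$ such that $0$, $U$ and all endpoints of $R$ and $T$ are roots of nonzero integer polynomials of degree at most $2^L$ with $H$-bit coefficients. At each vertex, cut $(0,U]$ at all real roots of all such polynomials. This gives *cells* of the form $(y,y']$, and both $R$ and $T$ are unions of cells.

Draw an arc from one cell to another if some edge takes some amount in the first cell into the second. A successful walk gives a path of cells ending in the target. Conversely, a cell with an arc into a cell of $R$ meets $R$, and so lies in $R$. Thus a seed in $(0,U]$ is successful exactly when its cell has a path to a cell of the target. Seeds above $U$ are not successful.

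A cell can be stored in exponential space. A fixed number of arithmetic operations and comparisons on real algebraic numbers takes time polynomial in their descriptions [13], so arcs can be tested in exponential space. That two cut points are consecutive can be checked by enumerating all cut points. Guessing the path and applying Savitch's theorem gives the upper bound.

Now suppose that the data are rational and no cycle is flow-generating. Let $\rho(v)\ge1$ be the largest product of multipliers along a path from $v$, ignoring windows. These numbers are computable in polynomial time by Bellman–Ford. Replacing the amount $x$ at $v$ by $\rho(v)x$ makes the network lossy.

Hardness follows from [4]. Represent a counter value $z\in\{0,\dots,b\}$ by the amount $z+1$. A transition that adds $g$ becomes an additive edge with window $(\max\{0,-g\},\min\{b+1,b+1-g\}]$, and a target value $z$ becomes $(z,z+1]$. ∎

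## 5. Shortest walk problem in affine flow networks

In this section the amplification is at most $M$, all costs are nonnegative, and $T=(a,b]$. Let $\bar c=1+\max_e c(e)$. Let $\mathrm{dist}(v,x)$ be the infimum of the costs of successful walks from $(v,x)$, with value $\infty$ outside $R$. Let $\mathrm{OPT}$ be its value at $s$ and the given seed.

The following example explains why we allow an additive error.

**Example 18.** The target discounted-sum problem, posed as open in [11], asks whether a rational $\theta$ equals $\sum_{i\ge0}w_i\lambda^i$ for some digits $w_i\in\{0,1\}$, where $\lambda\in(0,1)$ is rational. Let $z=1+1/(1-\lambda)$, and assume $0<\theta<z$.

Put two loops $x\mapsto\lambda x$ and $x\mapsto\lambda x+1$ of cost $0$ at $s$. Join $s$ to $t$ by an edge $x\mapsto x-\theta$ of cost $0$, followed by an edge $x\mapsto x$ of cost $1$. The capacities and the seed are $z$, and $T=(0,z]$.

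After $k$ loops the possible amounts are $\sum_{i<k}w_i\lambda^i+\lambda^kz$. Such an amount exceeds every infinite sum with the same first $k$ digits, by at most $\lambda^kz$. The set of infinite sums is compact, so $\mathrm{OPT}=0$ exactly when $\theta$ is one of them. Every successful walk has positive cost. Hence the optimum need not be attained, and deciding whether it is $0$ would solve the problem of [11].

Enumerating walks approximates $\mathrm{OPT}$ from above. Lower bounds are harder, because a walk may take very many steps with tiny amounts, and their costs may add up. The key is a version of Lemma 10 that keeps track of cost.

**Lemma 19.** *Use the coordinates of Lemma 5. For all $B,\varepsilon>0$ there is $\delta_*>0$ with the following property. If $(v,x)$ has a successful walk of cost $W\le B$, then $x$ lies in an interval of positive amounts, of length at least $\delta_*$, on which $\mathrm{dist}(v,\cdot)\le W+\varepsilon$.*

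*Proof.* Put $\varepsilon'=\varepsilon/(4m+2n+1)$. For a port $p$, let $d(p)$ be the infimum, over its collars, of the supremum of $\mathrm{dist}$ on the collar. Choose $\delta_0>0$ such that:

- $\delta_0\le|T|$, $\;\delta_0\le|D_e|$ for all $e$, and $\bar c\,\delta_0\le\varepsilon'$;
- $\mathrm{dist}\le d(p)+\varepsilon'$ on the $\delta_0$-collar of every port $p$ with $d(p)<\infty$.

*Choice of a scale.* Let the walk be $(v_0,x_0),\dots,(v_k,x_k)$, with edges $e_i$. Let $W_i$ be the cost of its part from position $i$ on. Put
$$q=\lceil 2MB(n+1)/\varepsilon'\rceil,\qquad \eta_j=\frac{2^{-j}\delta_0}{n+1}\quad(1\le j\le q).$$
The $\eta_j$ that are smaller than a given $x$ sum to at most $2x$. So by (1),
$$\sum_{j=1}^q\ \sum_{i<k:\,x_i>\eta_j}c(e_i)\eta_j\ \le\ 2\sum_{i<k}c(e_i)x_i\ \le\ 2MB .$$
Hence for some $\eta=\eta_j$, and $\delta=(n+1)\eta\le\delta_0$, we have
$$\sum_{i<k:\,x_i>\eta}c(e_i)\,\delta\le\varepsilon'.\tag{4}$$

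*A backward sweep.* We process $i=k,k-1,\dots,0$, increasing an error $\Delta$ and marking some vertices and ports. A set is *good* if $\mathrm{dist}\le W_i+\Delta$ on it. Both $W_i$ and $\Delta$ only grow during the sweep, so good sets stay good.

Let $\ell$ be $\delta$ minus $\eta$ times the current number of marked vertices. Thus $\eta\le\ell\le\delta$. We maintain three invariants.

- **(I1)** At $v_i$ there is a good interval $I_i$ of the form $(a,a+\ell]$, with $a\ge0$, that contains $x_i$.
- **(I2)** Each marked vertex $v$ has a number $a_v\in[0,\eta)$ such that $(a_v,\ell+\eta]$ is good at $v$.
- **(I3)** The $\delta_0$-collar of each marked port is good.

Initially $\Delta=0$, nothing is marked, and $I_k$ is a subinterval of $T$ of length $\delta$ containing $x_k$.

For $i<k$, let $P=P(e_i,I_{i+1})$, which contains $x_i$. By (1), every $y\in P$ satisfies
$$\mathrm{dist}(v_i,y)\le W_i+\Delta+c(e_i)(y-x_i)^+.\tag{5}$$
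We first find an interval $I=(a,a+\ell]$ containing $x_i$, with $a\ge0$, on which (5) holds.

If $|P|\ge\ell$, take $I\subseteq P$. Otherwise $P$ is a collar of a port $p$, by Lemma 8. If $p$ is unmarked, then (5) gives $d(p)\le W_i+\Delta+\varepsilon'$. We add $2\varepsilon'$ to $\Delta$ and mark $p$, which preserves (I3). Now $p$ is marked, and we let $I$ be its $\ell$-collar. This interval is good and contains $P$.

We then obtain $I_i$ as follows, writing $v=v_i$.

1. **If $x_i>\eta$:** add $c(e_i)\delta$ to $\Delta$. By (5), $I$ is now good. Put $I_i=I$.
2. **If $x_i\le\eta$ and $v$ is unmarked:** add $\varepsilon'$ to $\Delta$, so that $I$ is good. Mark $v$ and put $a_v=a$. This lowers $\ell$ by $\eta$. With the new $\ell$, the interval $(a_v,\ell+\eta]$ lies in $I$, so (I2) holds.
3. **If $x_i\le\eta$ and $v$ is marked:** if $a\ge a_v$, change nothing. If $a<a_v$, then $(a,a_v]\subseteq I$, because $a_v<\eta\le\ell$. Add $\bar c\,(a_v-a)$ to $\Delta$. By (5) this makes $(a,a_v]$ good, and we replace $a_v$ by $a$.

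In cases 2 and 3 we now have $a_v<x_i\le\eta\le a_v+\ell\le\ell+\eta$. So $I_i=(a_v,a_v+\ell]$ satisfies (I1).

*The total error.* Marking ports contributes at most $4m\varepsilon'$. Case 1 contributes at most $\varepsilon'$, by (4). Case 2 contributes at most $n\varepsilon'$. In case 3 the increments telescope at each vertex, and their total is at most $n\bar c\eta\le n\varepsilon'$. Thus $\Delta\le\varepsilon$.

The interval $I_0$ has length at least $\delta_*=\eta_q$, which does not depend on the walk. ∎

We return to the original coordinates. For $\mu>0$, the *$\mu$-rounded cost* of a walk charges $c(e)j\mu$ for traversing $e$ with an amount in $(j\mu,(j+1)\mu]$, where $j\ge0$ is an integer. Let $\mathrm{OPT}_\mu$ be the infimum of the rounded costs of successful walks from the seed. Clearly $\mathrm{OPT}_\mu\le\mathrm{OPT}$.

**Lemma 20.** *If the seed has a successful walk, then $\mathrm{OPT}_\mu\to\mathrm{OPT}$ as $\mu\to0$.*

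*Proof.* We first show that $\mathrm{dist}(v,x)$ has a limit in $[0,\infty]$ as $x\downarrow0$. This claim does not depend on the coordinates, so we use those of Lemma 5. Suppose that the lower limit $\alpha$ is finite, and fix $\varepsilon>0$. There are arbitrarily small $x$ with a successful walk of cost at most $\alpha+\varepsilon$. For each of them, Lemma 19 gives $\mathrm{dist}(v,\cdot)\le\alpha+2\varepsilon$ on $[x,\delta_*)$, with the same $\delta_*$. So the upper limit is also $\alpha$.

By Theorem 13(2), $\mathrm{dist}$ is bounded on $R$. If the limit at $v$ is infinite, then $R$ therefore contains no small amounts at $v$. Hence, for each $\varepsilon>0$, there is $\eta\in(0,\varepsilon]$ such that
$$|\mathrm{dist}(v,x)-\mathrm{dist}(v,y)|\le\varepsilon\quad\text{whenever }(v,x),(v,y)\in R\text{ and }x,y\le\eta .$$

Take any successful walk from the seed, with $k$ edges, and let $d_i=\mathrm{dist}(v_i,x_i)$. Thus $d_0=\mathrm{OPT}$ and $d_k=0$. Scan the walk from the start.

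- If $x_i>\eta$, use $d_i\le c(e_i)x_i+d_{i+1}$.
- If $x_i\le\eta$, let $j$ be the last position with $v_j=v_i$ and $x_j\le\eta$. Then $d_i\le d_j+\varepsilon$. If $j<k$, also use $d_j\le\bar c\eta+d_{j+1}$ and continue from $j+1$.

The second case occurs at most once per vertex, so
$$\mathrm{OPT}\le\sum_{i<k:\,x_i>\eta}c(e_i)x_i+n(1+\bar c)\varepsilon .$$
For $\mu<\eta$, rounding keeps at least a fraction $1-\mu/\eta$ of each term of this sum. Therefore
$$\mathrm{OPT}\le\frac{\mathrm{OPT}_\mu}{1-\mu/\eta}+n(1+\bar c)\varepsilon .$$
Let $\mu\to0$, and then $\varepsilon\to0$. ∎

**Procedure 21 (Nearly shortest walk).** The input is a network, a target and a seed with algebraic data, and a rational $\varepsilon>0$.

1. Run Procedure 9. If the seed is not in $R$, report that there is no successful walk.
2. For $j=1,2,\dots$, find a cheapest successful walk $\Pi_j$ with at most $j$ edges, skipping $j$ if there is none. Test whether some successful walk has $2^{-j}$-rounded cost below $\mathrm{cost}(\Pi_j)-\varepsilon$. If none does, output $\Pi_j$.

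**Theorem 22.** *Consider an affine flow network with real algebraic data, bounded amplification and nonnegative costs, together with an algebraic seed and a target $(a,b]$.*

1. *For every rational $\varepsilon>0$, one can compute a successful walk of cost at most $\mathrm{OPT}+\varepsilon$, or determine that no successful walk exists.*
2. *If the network is additive and all costs are positive, the optimum is attained whenever a successful walk exists, and a shortest walk is computable.*

*Proof.* (1) We first show that the test in Procedure 21 is effective. Fix $\mu$ and a bound $\theta$. If $\theta\le0$, no rounded cost is below $\theta$.

Otherwise let $\Sigma$ be the set of sums of rounded step costs that are below $\theta$. There are finitely many positive rounded step costs, so $\Sigma$ is finite and computable. Build a network on $V\times\Sigma$. For each edge $e$ from $v$ to $w$ and each nonempty window $D_e\cap(i\mu,(i+1)\mu]$, add an edge with this window and the map $f_e$ from $(v,\sigma)$ to $(w,\sigma+c(e)i\mu)$, whenever both are vertices.

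Feasible walks of this network project to feasible walks of the original one, so its amplification is bounded. The test asks whether $T$ can be reached at some vertex $(t,\sigma)$ from the seed at $(s,0)$. Theorem 13 decides this.

If the procedure outputs $\Pi_j$, then
$$\mathrm{OPT}\ge\mathrm{OPT}_{2^{-j}}\ge\mathrm{cost}(\Pi_j)-\varepsilon .$$
It stops because $\mathrm{cost}(\Pi_j)\to\mathrm{OPT}$ and, by Lemma 20, $\mathrm{OPT}_{2^{-j}}\to\mathrm{OPT}$.

(2) It suffices to consider walks that repeat no configuration. If all gains are zero, these are simple paths. Otherwise let $g_0$ be the least nonzero $|g(e)|$.

Among any $n$ consecutive edges of such a walk, one has nonzero gain. The amount entering or leaving that edge exceeds $g_0$. So any $n+1$ consecutive edges cost at least $g_0\min_e c(e)$. The cost of one successful walk, found by Theorem 13, therefore bounds the length of all cheaper ones, and a finite search finishes the proof. ∎

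## 6. Conclusion and future work

When capacities are enforced and edges may be repeated, the single reachability threshold of [1] is replaced by finitely many intervals. This holds for arbitrary real additive gains and for multipliers with bounded amplification. For algebraic data it yields algorithms for interval reachability and, with nonnegative costs, for nearly shortest walks.

Three questions remain. First, there is a gap between PSPACE and EXPSPACE in Theorem 17. The upper bound allows doubly exponentially short components, and we know no family of networks that has them. Second, we have no bound on the running time of Procedure 21, since the choice of $\delta_0$ in Lemma 19 is not effective. Third, our proofs do not cover infinite capacities, negative costs, or delivery of an exact amount. Example 4 shows that the last of these needs a different method.
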